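# Reliable Discovery in the Hermeneutic Circle: A Transcendental Deduction for Quasistatic Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize reliable discovery when both truth and evidence may depend on all of the scientist's past and future conjectures. Conjectures range over a compact geodesic space, and success means that error tends to zero. The world must be *quasistatic*: when conjectures change ever more slowly, its response approaches a continuous steady state. For arbitrary background knowledge about steady states, we give a necessary and sufficient condition for success, together with a universal architecture. The result covers stable and unstable discovery, and in Euclidean settings it covers computable methods as well as ideal ones.

## Three Relativist Predicaments

A scientist may be in any of the following predicaments:

(1) *Historical dependence:* What is true, and what he observes, depend on everything he has conjectured so far.

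(2) *Semantic globality:* What is true now depends on what he will conjecture later.

(3) *Evidential globality:* What he observes now depends on what he will conjecture later.

Kelly, Juhl and Glymour [94], henceforth KJG, argued that relativism leaves room for a logic of reliable inquiry. Their case rests on *complete transcendental deductions*, which are necessary and sufficient conditions for reliable discovery, and on *universal architectures*, which are recipes that yield a reliable method whenever one exists. They supplied both for stable discovery when evidence is independent of the scientist and truth depends only on his present act. They observed that (1) is harder, left (2) open, and set (3) aside in a footnote. Predicament (3) is the worst. The conjectures are determined by the evidence and the evidence by the conjectures, so a method may admit no consistent course of inquiry at all.

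Is there a transcendental deduction that covers all three? We show that there is one for quasistatic worlds, where conjectures form a compact geodesic space and background knowledge concerns steady states. Globality then turns out to cost nothing. If any method succeeds in certain simple worlds with one step of memory, then some method closes the circle and succeeds in all quasistatic worlds with the same steady states.

Section I describes the setting. Section II proves the characterization theorem and presents the architecture. Section III applies the theorem when steady error can be read off the steady evidence, and then determines what knowledge of the world's regularity is needed if self-fulfilling conjectures are to converge.

## I. Quasistatic Relativism

### I.A. Worlds-in-Themselves

Let $(X,d)$ be a nonempty, compact metric space that is *geodesic*: any two points are joined by a path whose length is their distance. A point of $X$ summarizes a hypothesis and any other relevant acts, and we call it a *conjecture*. Compact convex sets in normed spaces qualify. So does every compact, connected, locally connected metrizable space, under a suitable metric [Bing 49].

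Evidence comes in two kinds. There are ordinary *data*, drawn from a nonempty countable set $E$, which the scientist cannot influence. There are also theory-laden *readings*, drawn from a separable normed space $Y$. A *world* is a triple $(\varepsilon,u,e)$, where

$$\varepsilon\in E^\omega,\qquad u:X^\omega\times\omega\to Y,\qquad e:X^\omega\times\omega\to[0,\infty).$$

If the scientist's entire sequence of conjectures is $x=(x_0,x_1,\dots)$, then at stage $n$ he receives datum $\varepsilon_n$ and reading $u(x,n)$. His conjecture at that stage is in error to degree $e(x,n)$. He is not shown the error.

Call $x$ *gradual* if $d(x_n,x_{n+1})\to0$. Let $f:X\to Y$ and $c:X\to[0,\infty)$ be continuous. A world is *quasistatic, with steady state* $(\varepsilon,f,c)$, just in case

> (Q1) for each $n$, $u(\cdot,n)$ is continuous in the product topology, and
>
> (Q2) for each gradual $x$, $\;u(x,n)-f(x_n)\to0$ and $e(x,n)-c(x_n)\to0$.

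No rate of convergence is assumed. When conjectures are not gradual, the readings may be misleading forever.

Every continuous, time-invariant dependence on the whole past and future is of this kind. Suppose that $u(x,n)=\Phi((x_{n+i})_{i\in\mathbb Z})$, where $\Phi:X^{\mathbb Z}\to Y$ is continuous and $x_j=x_0$ for $j<0$. Let $f(a)$ be the value of $\Phi$ on the constant sequence $a$. If $x$ is gradual, each finite window around $n$ becomes nearly constant, so $u(x,n)-f(x_n)\to0$ by uniform continuity. The same applies to $e$. Thus all three predicaments arise among quasistatic worlds.

At the other extreme are the *simple* worlds, in which

$$u(x,n)=f(x_n)+\theta_n,\qquad e(x,n)=c(x_n)+d(x_{n-1},x_n)$$

for some fixed sequence $\theta_n\to0$. Here the readings suffer a passing disturbance, and an abrupt change of conjecture causes a momentary error. Nothing depends on the future.

*Background knowledge* is an arbitrary set $K$ of steady states. A world is *over* $K$ if it is quasistatic with steady state in $K$.

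### I.B. Plays and Success

A *record* is a sequence of pairs $(\varepsilon_m,y_m)\in E\times Y$. A *method* $\delta$ maps finite records to conjectures. It is *continuous* if, for each fixed finite data sequence, its conjecture depends continuously on the readings. A *play* of $\delta$ in a world is a sequence $x$ such that, for every $n$,

$$x_n=\delta\big((\varepsilon_m,u(x,m))_{m<n}\big).$$

In a simple world there is exactly one play. In general there may be many, or none. Let $X=[0,1]$ and $u(x,n)=x_{n+1}$. A method that chooses $x_1=1$ when its first reading is at most $1/2$, and $x_1=0$ otherwise, has no play. We do not count such a method as vacuously reliable:

> $\delta$ *succeeds* in a world $\iff$
> $\delta$ has a play in that world, and
> for each play $x$,
> for each $r>0$,
> there is a time $n$ such that
> for each later time $m$, $\;e(x,m)<r$.

The method succeeds *stably* if, in addition, every play converges in $X$. These are graded versions of KJG's two criteria of relativistic discovery.

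Fix countable dense sets $X_0\subseteq X$, $Y_0\subseteq Y$ and $H_0\subseteq C(X,Y)$, where $C(X,Y)$ is the space of continuous maps with the uniform norm. The setting is *Euclidean* if $X$ is a rational convex polytope, $Y$ is a finite-dimensional Euclidean space, and $E$ is decidable. We then let $X_0$ and $Y_0$ be the rational points and $H_0$ the rational polynomial maps. In such a setting a method is *effective* if its conjecture can be computed to any precision from the data and from approximations to the readings.

### I.C. Earlier Work

The characterization theorems of learning theory mostly concern a fixed truth and passive evidence; see [Kelly 96], [Baltag et al. 15] and, for a recent example, [Mullins 26]. [Juhl 92] characterizes discovery with vacillation among finitely many hypotheses. The closest results to ours are KJG's Theorem III.F.1 and those of [Kelly and Glymour 92], where evidence depends on the scientist's current act. We know of no earlier characterization that admits (2) or (3).

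A second tradition concerns self-fulfilling forecasts. Their existence was derived from Brouwer's theorem in [Grunberg and Modigliani 54] and [Simon 54]. Given exact values of one continuous self-map of a simplex, the algorithm of [Eaves 72] approaches its fixed points. Convergence theorems in performative prediction typically assume a contraction, whether or not the world has memory ([Perdomo et al. 20], [Brown et al. 22]). Guarantees without contraction have been obtained for randomized mixtures of predictors ([Perdomo 25], [Farina and Perdomo 26]). These results give sufficient conditions in worlds that do not depend on the future.

We borrow four ideas. The first is KJG's bumping pointer, which they credit to Osherson and Weinstein. The second is the locking sequence of [Blum and Blum 75]. The third is the use of continuity to avert paradoxes of backward influence, as in [Wheeler and Feynman 49]. The fourth, used in Section III, is the pasting argument for essential sets of fixed points in [Kinoshita 52] and [O'Neill 53].

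## II. A Complete Transcendental Deduction

### II.A. Paradigm Trees

A *paradigm* is a quadruple $P=(F,V,h,\rho)$ consisting of

- a closed set $F\subseteq E^\omega$ of data streams,
- a nonempty, connected, open *region* $V\subseteq X$,
- a *model* $h\in C(X,Y)$, and
- a *tolerance* $\rho\in(0,\infty]$.

A paradigm says where to work and what to expect there. Write $\|g\|_V=\sup_{a\in V}\|g(a)\|$. A steady state $(\varepsilon,f,c)$ *fits* $P$ if $\varepsilon\in F$ and $\|f-h\|_V\le\rho$. It *fits strictly* if, moreover, the inequality is strict.

A *paradigm tree for* $K$ is a countable rooted tree labelled by paradigms, with root $(E^\omega,X,0,\infty)$, that satisfies three conditions.

> *Refinement.* The region of a child is included in that of its parent, and a node at depth $k\ge1$ has tolerance at most $1/k$.
>
> *Covering.* A member of $K$ that fits a node strictly fits one of its children.
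>
> *Soundness.* Let $(F_k,V_k,h_k,\rho_k)_{k\in\omega}$ be an infinite branch, and let $(\varepsilon,f,c)\in K$. If $\varepsilon\in\bigcap_kF_k$ and $\|f-h_k\|_{V_k}\to0$, then $\sup_{V_k}c\to0$.

In Covering, the fit to the parent is the ordinary one and the fit to the child is strict. The tree is *stable* if the hypothesis of Soundness also implies that $\operatorname{diam}V_k\to0$.

We will need a countable stock of regions. For a nonempty finite $A\subseteq X_0$ and a rational $\eta>0$, let

$$V(A,\eta)=\{a:d(a,A)<2\eta\},\qquad W(A,\eta)=\{a:d(a,A)\le\eta\}.$$

Call $(A,\eta)$ *elementary* if any two points of $A$ are linked by a chain in $A$ with steps shorter than $4\eta$. Since $X$ is geodesic, $V(A,\eta)$ is then connected. We call $W(A,\eta)$ its *core*. Write $(A',\eta')\prec(A,\eta)$ if

$$d(a,A)+2\eta'<2\eta\quad\text{for all }a\in A'.$$

This implies $V(A',\eta')\subseteq V(A,\eta)$. We represent the root's region by a one-point set $A$ and some $\eta>\operatorname{diam}X$, so that its core is also $X$.

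In a Euclidean setting, a tree is *effective* if its nodes can be recursively enumerated together with their parents and labels. A label is given by an elementary pair, a model in $H_0$, a rational tolerance (except at the root), and an r.e. index for a set of finite data sequences whose extensions make up the complement of $F$.

**Theorem II.A.1:** *Let $K$ be any set of steady states. The following are equivalent:*

*(a) Some method succeeds in every simple world over $K$.*

*(b) Some continuous method succeeds in every quasistatic world over $K$.*

*(c) There is a paradigm tree for $K$.*

*The equivalence also holds for stable success and stable trees. In a Euclidean setting, both versions also hold for effective methods and effective trees.*

To see how this extends the realist theory, let $Y=\{0\}$ and $X=[0,1]$. Suppose each possible data stream makes exactly one hypothesis $i\in\omega$ correct, and let $c(a)=|a-2^{-i}|$. Then success amounts to stable identification of $i$. A paradigm tree exists just when the possible streams are covered by countably many closed sets, on each of which the correct hypothesis is constant. This is the ideal, single-valued form of KJG's Theorem I.F.2.

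Plainly (b) implies (a). We prove that (c) implies (b) in the next two subsections, and that (a) implies (c) in II.D.

### II.B. The Sliding Pointer

A bumping pointer jumps from a refuted hypothesis to the next one on a list. That is doubly dangerous here. The jump may corrupt the evidence, and the sharp decision to jump may leave the method without a play. Our pointer will slide along a track.

Fix a paradigm tree. Repeating children, together with their subtrees, disturbs none of the conditions. So assume that each child has infinitely many identical siblings.

**The track.** We build a graph-theoretic tree $T$, with edges of unit length, and a continuous map $\xi:T\to X$. Each node $P$ receives an infinite ray with vertices $P[0],P[1],\dots$. The root's ray starts at the origin of $T$, which is mapped to a point of $X_0$. For any other node $P$, the vertex $P[0]$ lies on the parent's ray and is called the *junction* of $P$. Let $t_P$ be the distance from the origin to $P[0]$.

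Suppose $P[0]$ has been placed, with $\xi(P[0])\in V_P$. Choose a positive $\mu_P\le1/(1+t_P)$ such that $h_P$ varies by at most $1/(1+t_P)$ between points at distance at most $2\mu_P$. Define $\xi$ on the ray, and choose an integer $L_P\geq1$, so that:

> (T1) The ray is mapped into $V_P$. The images of its edges have diameters at most $\mu_P$, and these diameters tend to $0$.
>
> (T2) Each point of $V_P$ is within $\mu_P$ of one of $\xi(P[1]),\dots,\xi(P[L_P])$.
>
> (T3) Each nonempty open subset of $V_P$ contains $\xi(P[j])$ for infinitely many $j$.

This is possible because $V_P$ is path connected: join by paths the terms of a sequence all of whose tails are dense, and subdivide the paths finely. By (T3), we can place the junctions of the children of $P$ at distinct vertices $P[j]$ with $j>L_P$, each mapped into the region of its child.

Every vertex has degree at most three. So the part $T_n$ of the track within distance $n$ of the origin is a finite tree. For each $r>0$, only finitely many rays have $\mu_P>r$. Hence, by (T1),

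> (T4) For each $r>0$, only finitely many edges have images of diameter greater than $r$.

**Doubt.** For each non-root $P$, choose a continuous $\chi_P:X\to[0,\infty)$ that is positive exactly on $V_P$. Suppose that the method has produced $x_0,\dots,x_{n-1}$ and received readings $y_0,\dots,y_{n-1}$. If the data so far have excluded $F_P$, let $a_P(n)=1$. Otherwise let

$$a_P(n)=\min\Big\{1,\;n\sum_{t_P\le m<n}\chi_P(x_m)\,\big(\|y_m-h_P(x_m)\|-\rho_P\big)^+\Big\},$$

where $b^+=\max\{b,0\}$.

On an infinite record, call $P$ *refuted* if $\varepsilon\notin F_P$, or if there is an $m\ge t_P$ with $x_m\in V_P$ and $\|y_m-h_P(x_m)\|>\rho_P$. If $P$ is refuted, then $a_P(n)=1$ for all large $n$. Otherwise $a_P(n)=0$ for all $n$.

**The target.** At stage $n$, send $n$ units of fuel outward from the origin, using one unit per unit of length. If $b$ units reach the junction of $P$, then

$$b\,(1-2a_P(n))^+\ \text{ units enter the ray of }P,\qquad b\,(2a_P(n)-1)^+\ \text{ units go straight on},$$

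and the rest is lost. At most one of these quantities is positive, so the fuel traces an arc. Its endpoint is the *target* $q_n\in T_n$.

**The method.** The pointer $p_0$ is the origin. For $n\ge1$, obtain $p_n$ by moving from $p_{n-1}$ toward $q_n$, stopping after one unit of length or on arrival. The *sliding pointer method* conjectures $x_n=\xi(p_n)$.

Given an infinite record, let $\Gamma$ be the infinite outward path from the origin that turns at a junction exactly when its paradigm is unrefuted. For a vertex $z$, let $T^z$ consist of $z$ and all points beyond it.

**Fact II.B.1:** *(a) The sliding pointer method is continuous.*

*(b) On every infinite record, for each vertex $z$ of $\Gamma$, we have $p_n\in T^z$ for all large $n$. At the first time $m$ when $p_m\in T^z$, the pointer is at distance less than $1$ from $z$, and $m$ is at least the distance from the origin to $z$.*

*(c) On every infinite record, the conjectures are gradual.*

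*(d) The method has a play in every world satisfying (Q1).*

*Proof.* (a) Fix the data and use induction on $n$. Only the finitely many junctions in $T_n$ matter at stage $n$, and their doubts are continuous in the earlier readings and conjectures. The length that the fuel covers on each edge is obtained from these doubts by arithmetic operations, maxima and minima. So $q_n$ is continuous in the readings. The step from $p_{n-1}$ toward $q_n$ is continuous in both points. Hence $p_n$ and $x_n$ are continuous in the readings.

(b) Finitely many junctions precede $z$, and their doubts eventually take their final values. After that no fuel is lost before $z$, so $q_n\in T^z$ for all large $n$. From then on the pointer approaches $T^z$ at unit speed until it enters. It never leaves again, because $T^z$ contains the arc between any two of its points. The remaining claims hold because $T^z$ can be entered only through $z$, and the pointer moves at most one unit per stage.

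(c) By (b), the pointer eventually leaves each finite set of edges for good. Each step lies within two adjacent edges. Apply (T4).

(d) Let $\Omega=\prod_nT_n$. Given $p\in\Omega$, put $x_n=\xi(p_n)$, and feed the record $(\varepsilon_m,u(x,m))_{m\in\omega}$ to the method. Let $\Psi(p)\in\Omega$ be the resulting sequence of pointer positions. By (Q1) and the proof of (a), $\Psi$ is continuous.

A finite tree is a retract of a cube, so $\Omega$ is a retract of a countable product of intervals. The Schauder–Tychonoff theorem says that a continuous self-map of a nonempty, compact, convex subset of a locally convex Hausdorff space has a fixed point. This property passes to retracts. So $\Psi(p)=p$ for some $p$, and the corresponding $x$ is a play. ∎

Part (c) assumes nothing about the quality of the evidence. This prevents a circle in the next argument: the method is gradual whatever it reads, and so its readings eventually become trustworthy.

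### II.C. Why the Pointer Succeeds

We now prove that (c) implies (b) in Theorem II.A.1. Consider a quasistatic world with steady state $(\varepsilon,f,c)\in K$. A play exists by Fact II.B.1(d). Let $x$ be any play, with readings $y_n=u(x,n)$. By Fact II.B.1(c) and (Q2),

$$y_n-f(x_n)\to0,\qquad e(x,n)-c(x_n)\to0.\tag{i}$$

*First, $\Gamma$ turns infinitely often.* Suppose instead that it remains forever on the ray of $P$. We claim that the steady state fits $P$. This is trivial if $P$ is the root. Otherwise $P$ is unrefuted, so $\varepsilon\in F_P$. Let $a\in V_P$. By (T3), (T4) and Fact II.B.1(b), there are times $m_j\to\infty$ with $x_{m_j}\to a$. For large $j$ we have $x_{m_j}\in V_P$ and $m_j\ge t_P$, so

$$\|y_{m_j}-h_P(x_{m_j})\|\le\rho_P.$$

By (i), $\|f(a)-h_P(a)\|\le\rho_P$. This proves the claim.

By Covering, $P$ has a child $Q$ with $\varepsilon\in F_Q$ and $\|f-h_Q\|_{V_Q}<\rho_Q$. By (i), a copy of $Q$ whose junction lies far enough out is unrefuted. So $\Gamma$ cannot run along the whole ray of $P$, a contradiction.

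Thus $\Gamma$ determines an infinite branch $P_0,P_1,\dots$, whose non-root nodes are unrefuted. Index their attributes by $k$. Then $\varepsilon\in\bigcap_kF_k$ and $t_k\ge k$.

*Second, $\|f-h_k\|_{V_k}\to0$.* Let $k\geq1$ and $a\in V_k$. By (T2), choose $j$ with $1\le j\le L_k$ and $d(a,\xi(P_k[j]))\le\mu_k$. This vertex lies on $\Gamma$ and is not a junction. At the first time $m$ when the pointer is at or beyond it, the pointer is on the next edge of the same ray. So $m\ge t_k$, $x_m\in V_k$, and $d(a,x_m)\le2\mu_k$. Since $P_k$ is unrefuted,

$$\|f(a)-h_k(a)\|\le\|f(a)-f(x_m)\|+\|f(x_m)-y_m\|+\rho_k+\frac1{1+t_k}.$$

Each term tends to $0$ as $k\to\infty$, uniformly in $a$. For the first term use the uniform continuity of $f$, and for the second use (i).

Soundness now gives $\sup_{V_k}c\to0$. By Refinement, the track beyond $P_k[1]$ is mapped into $V_k$. So for each $k$ we have $x_n\in V_k$ for all large $n$. Hence $c(x_n)\to0$, and $e(x,n)\to0$ by (i). If the tree is stable, then also $\operatorname{diam}V_k\to0$, so $x$ converges.

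Finally, suppose that the tree is effective. In an elementary region of a polytope, we can compute a polygonal path with rational vertices satisfying (T1)–(T3). Children are attached in their order of enumeration: at vertex $P[j]$, with $j>L_P$, attach the next child if it has appeared within $j$ steps and its region contains $\xi(P[j])$. Thus $T_n$ and $\xi|T_n$ are computable from $n$.

For a region $V(A,\eta)$ take $\chi_P(a)=(2\eta-d(a,A))^+$. Count $F_P$ as excluded at stage $n$ if an initial segment of the data has been enumerated into its complement within $n$ steps. The doubts then have the same eventual values as before. Each conjecture is obtained from the readings by finitely many computable, continuous operations, so the method is effective. ∎

### II.D. From Methods to Paradigms

It remains to prove that (a) implies (c). Suppose that $\delta$ succeeds in every simple world over $K$. We do not assume that $\delta$ is continuous.

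In this subsection all readings are taken from $Y_0$. Let $\sigma\subseteq\tau$ be finite records. Call $\tau$ an $(h,r)$-*extension* of $\sigma$ if its readings satisfy

$$\|y_m-h(\delta(\tau|m))\|<r\qquad\text{for }|\sigma|\le m<|\tau|.$$

Call it an $(\varepsilon,h,r)$-*extension* if, in addition, its data form an initial segment of $\varepsilon$. We allow $\tau=\sigma$. Since $Y_0$ is dense, such an extension can always be prolonged.

**Fact II.D.1:** *Let $(\varepsilon,f,c)\in K$.*

*(a) Suppose that an infinite record has data $\varepsilon$, and that the conjectures $x_n$ of $\delta$ on it satisfy $y_n-f(x_n)\to0$. Then $x$ is gradual and $c(x_n)\to0$. If $\delta$ succeeds stably, then $x$ converges.*

*(b) Let the data of $\sigma$ be an initial segment of $\varepsilon$, and let $r,\eta$ be positive reals. There are a proper $(\varepsilon,f,r)$-extension $\sigma'$ of $\sigma$ and an $r'\in(0,r]$ such that the set*

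$$S=\{\delta(\tau):\tau\text{ is an }(\varepsilon,f,r')\text{-extension of }\sigma'\}$$

*has two properties. Any two of its points are linked by a chain in $S$ with steps shorter than $\eta$. And each of its points is at distance less than $\eta$ from some $\delta(\sigma'|m)$ with $|\sigma|\le m\le|\sigma'|$.*

*Proof.* (a) The sequence $x$ is the play of $\delta$ in the simple world with $\theta_n=y_n-f(x_n)$.

(b) We first seek $\sigma'$ and $r'$ such that, along every $(\varepsilon,f,r')$-extension of $\sigma'$, each further step of $\delta$ is shorter than $\eta$. If there were none, we could start from $\sigma_0=\sigma$ and choose each $\sigma_j$ to be an $(\varepsilon,f,r/j)$-extension of $\sigma_{j-1}$ containing a new step of length at least $\eta$. The union would contradict (a).

The property just secured passes from $\sigma'$ to its $(\varepsilon,f,r')$-extensions, so we may take $\sigma'$ to be proper. It implies the chain condition, since each point of $S$ is linked to $\delta(\sigma')$.

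If some $\delta(\tau)\in S$ violates the second condition, replace $\sigma'$ by $\tau$, and repeat. The conjectures at the ends of the successive replacements are pairwise at least $\eta$ apart. By compactness the process stops. ∎

**The tree.** Each node will carry a record $\sigma$, an elementary pair $(A,\eta)$, a model $h\in H_0$ and a tolerance $\rho$. Its region is $V(A,\eta)$. Its set $F$ consists of those $\varepsilon$ such that

> the data of $\sigma$ are an initial segment of $\varepsilon$, and
> for each $(\varepsilon,h,2\rho)$-extension $\tau$ of $\sigma$, $\;\delta(\tau)\in W(A,\eta)$.

A violation is witnessed by a finite initial segment of $\varepsilon$, so $F$ is closed. The root carries the empty record and its prescribed label.

The children of a node $(\sigma,A,\eta,h,\rho)$ at depth $k-1$ are all the tuples $(\sigma',A',\eta',h',\rho')$, with $\rho'$ a positive rational, such that:

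> (C1) $\sigma'$ is a proper $(h,2\rho)$-extension of $\sigma$;
>
> (C2) $(A',\eta')\prec(A,\eta)$ and $\eta',\rho'<1/k$;
>
> (C3) each point of $A'$ is at distance less than $1/k$ from some $\delta(\sigma'|m)$ with $|\sigma|\le m\le|\sigma'|$.

The tree is countable, and Refinement follows from (C2).

*Covering.* Suppose that $(\varepsilon,f,c)\in K$ fits a node $(\sigma,A,\eta,h,\rho)$ at depth $k-1$. Put $r=\min\{\rho,1\}$.

Every $(\varepsilon,f,r)$-extension of $\sigma$ is an $(\varepsilon,h,2\rho)$-extension. This follows by induction on length. If $\tau$ is an extension of both kinds, then $\delta(\tau)\in W(A,\eta)$ because $\varepsilon\in F$. At that point $f$ and $h$ differ by at most $\rho$, so the claim persists for one more reading. In particular, all the conjectures on these extensions lie in $W(A,\eta)$.

Choose a positive rational $\eta'<\min\{\eta/3,1/(2k)\}$. Apply Fact II.D.1(b) with $r$ and $\eta'$ to obtain $\sigma'$, $r'$ and $S\subseteq W(A,\eta)$. Then (C1) holds. Choose a finite $A'\subseteq X_0$ such that each point of either $A'$ or $S$ is at distance less than $\eta'/2$ from the other set.

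Chains in $S$ yield chains in $A'$ with steps shorter than $2\eta'$, so $(A',\eta')$ is elementary. For $a\in A'$,

$$d(a,A)+2\eta'<\eta+\tfrac52\eta'<2\eta,$$

so $(A',\eta')\prec(A,\eta)$. Condition (C3) holds because $\frac32\eta'<1/k$.

Choose a positive rational $\rho'<\min\{r'/3,1/k\}$ and an $h'\in H_0$ with $\|f-h'\|_X<\rho'$. We have now specified a child. Every $(\varepsilon,h',2\rho')$-extension of $\sigma'$ is an $(\varepsilon,f,r')$-extension, so its conjecture lies in $S\subseteq W(A',\eta')$. Thus $\varepsilon\in F'$, and the steady state fits this child strictly.

*Soundness.* Consider an infinite branch and a member $(\varepsilon,f,c)$ of $K$ with $\varepsilon\in\bigcap_kF_k$ and $\|f-h_k\|_{V_k}\to0$. The records $\sigma_k$ along the branch have an infinite union, whose data are $\varepsilon$. Let $x_m$ be the conjectures of $\delta$ on this union.

If $|\sigma_k|\le m<|\sigma_{k+1}|$, then (C1) and $\varepsilon\in F_k$ imply that $x_m\in V_k$. Hence

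$$\|y_m-f(x_m)\|\le2\rho_k+\|f-h_k\|_{V_k},$$

which tends to $0$. By Fact II.D.1(a), $c(x_m)\to0$.

By (C2) and (C3), each point of $V_k$ is within $3/k$ of some $x_m$ with $m\ge k-1$. Since $c$ is uniformly continuous, $\sup_{V_k}c\to0$. If $\delta$ succeeds stably, then $x$ converges, and the same estimate gives $\operatorname{diam}V_k\to0$.

*Effectiveness.* If $\delta$ is effective, then (C1)–(C3) are finite, positive combinations of decidable conditions and strict inequalities between computable reals. So the tree is r.e. A violation of the condition defining $F$ is likewise witnessed by a finite record and finitely many strict inequalities. So the complement of $F$ is enumerable, uniformly in the node. This completes the proof of Theorem II.A.1. ∎

The sliding pointer is therefore a universal architecture for quasistatic discovery. A scientist who adopts it forfeits no problem that he could otherwise have solved.

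## III. Sisyphus and Stability

### III.A. Observable Error

Suppose now that the steady error of a conjecture is a known function of that conjecture and its steady reading. Fix a continuous $\ell:X\times Y\to[0,\infty)$, and put $c_f(a)=\ell(a,f(a))$. Call $a$ *correct for* $f$ if $c_f(a)=0$. A set $G\subseteq C(X,Y)$ of responses determines the background knowledge

$$K_G=\{(\varepsilon,f,c_f):\varepsilon\in E^\omega,\ f\in G\}.$$

A method *solves* $G$ if it succeeds in every quasistatic world over $K_G$.

KJG call a world *Sisyphusian* when conjectures are made false by being conjectured. Accordingly, call $f$ *Sisyphusian* if nothing is correct for it. Call $f$ *secure* if it is not a uniform limit of Sisyphusian responses.

**Theorem III.A.1:** *One continuous method solves the set of all secure responses. It may be taken to be effective if the setting is Euclidean and $\ell$ is computable. Consequently, an open set $G\subseteq C(X,Y)$ is solvable if and only if it has no Sisyphusian member, and the same method solves every solvable open set.*

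*Proof.* Call a tuple $(A,\eta,h,\rho)$ *safe* if each continuous $g$ with $\|g-h\|_{V(A,\eta)}<2\rho$ has a correct point in $W(A,\eta)$.

We build a paradigm tree. The children of a node at depth $k-1$ with elementary pair $(A,\eta)$ are all the tuples $(A',\eta',h',\rho')$, with $(A',\eta')$ elementary, $h'\in H_0$ and $\rho'$ a positive rational, that satisfy (C2) and

$$\ell(a,h'(a))<1/k\quad\text{whenever }d(a,A')\le2\eta'.\tag{ii}$$

Give such a child the set $F=E^\omega$ if it is safe, and $F=\emptyset$ otherwise. Refinement is immediate.

For Soundness, suppose that $\|f-h_k\|_{V_k}\to0$ along a branch, and let $a_k\in V_k$. If a subsequence of $(a_k)$ converges to $a$, then $h_k(a_k)\to f(a)$ along it, so $c_f(a)=0$ by (ii). By compactness, $\sup_{V_k}c_f\to0$.

For Covering, let $f$ be secure, and suppose that $(\varepsilon,f,c_f)$ fits a node at depth $k-1$ with core $W=W(A,\eta)$. Then

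> (iii) every $g$ sufficiently close to $f$ has a correct point in $W$.

At the root this is security. At any other node it follows from safety, since $F$ is nonempty.

Let $Z$ be the nonempty compact set of points in $W$ that are correct for $f$. Choose a positive rational $\eta'<\min\{\eta/3,1/k\}$ such that $c_f<1/k$ at all points within $3\eta'$ of $Z$. Choose a finite $A^*\subseteq X_0$ such that each point of either $A^*$ or $Z$ is at distance less than $\eta'/2$ from the other set. Partition $A^*$ into its classes $A_1,\dots,A_l$ under chains with steps shorter than $4\eta'$. The regions $V_i=V(A_i,\eta')$ are pairwise disjoint, and $(A_i,\eta')\prec(A,\eta)$. Let $W_i$ be their cores.

We claim that for some $i$ and some $s>0$, every $g$ with $\|g-f\|_{V_i}<s$ has a correct point in $W_i$. Suppose not. The compact set

$$B=\{a\in W:d(a,A^*)\ge\eta'\}$$

contains no point correct for $f$. By this and (iii), there is an $s>0$ such that each $g$ with $\|g-f\|_X<s$ has a correct point in $W$ but none in $B$. For each $i$, choose $g_i$ with $\|g_i-f\|_{V_i}<s$ and no correct point in $W_i$. Choose a continuous $\lambda_i:X\to[0,1]$ that is $1$ on $W_i$ and $0$ off $V_i$. Put

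$$g=f+\sum_i\lambda_i(g_i-f).$$

Then $\|g-f\|_X<s$, and $g$ has no correct point in $B\cup\bigcup_iW_i$. But this union includes $W$. The contradiction proves the claim.

Take $i$ and $s$ from the claim, and a positive rational $\rho'<\min\{s/3,1/k\}$. Choose $h'\in H_0$ so close to $f$ that $\|f-h'\|_X<\rho'$ and (ii) holds for $A_i$. Then $(A_i,\eta',h',\rho')$ is a safe child, and the steady state fits it strictly. Theorem II.A.1 now supplies the method.

In the effective case, (ii) is semidecidable by compactness. So is failure of safety. For the counterexamples $g$ form an open set, so we may search for one in $H_0$, checking strict inequalities on finite unions of closed rational balls in $X$. Hence the tree is effective.

Finally, every member of an open set without Sisyphusian members is secure. And if $f$ is Sisyphusian, then $c_f$ has a positive minimum, so every method fails in the corresponding simple worlds. ∎

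For example, let $X$ be a compact convex subset of a separable Hilbert space $Y$. Let $\pi$ be the nearest-point projection onto $X$, and let $\ell(a,y)=\|a-\pi(y)\|$. No response is Sisyphusian, since $\pi\circ f$ always has a fixed point. So one method solves all of $C(X,Y)$.

In particular, $X$ may be the set of coherent credence functions on a countable language, with the $i$th sentence given weight $2^{-i}$. Suppose that the chances of the sentences depend, continuously and time-invariantly, on every credence function the scientist ever announces. Suppose also that he reads the chances with a vanishing disturbance. Then, knowing nothing more about the dependence, he can ensure for each sentence that the gap between credence and chance tends to zero. This is a graded, global form of KJG's relativistic theory-building.

### III.B. A Method That Cannot Be Patched

Putnam [63] showed that each effective extrapolator can be improved to handle one more data stream. One might expect the same of our method. In the following setting no improvement is possible, even by an ideal method.

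**Theorem III.B.1:** *Let $X$ be a compact convex set with nonempty interior in $Y=\mathbb R^N$, where $N\ge1$, and let $\ell(a,y)=\|a-y\|$. Let $G^*$ consist of the secure responses and the identity map. The method of Theorem III.A.1 solves $G^*$, and no method solves a proper superset of $G^*$.*

*Proof.* For the identity, the steady error is zero everywhere. So the method succeeds by (Q2) and Fact II.B.1(c) and (d).

Suppose that $G\supseteq G^*$ is solvable and that $f\in G\setminus G^*$. Take a paradigm tree for $K_G$, and fix $\varepsilon$. By Covering, there is an infinite branch whose nodes $(\varepsilon,f,c_f)$ fits strictly. Since $f$ is not the identity, Soundness gives a $k$ with $\overline{V_k}\ne X$. Since $f$ is not secure, there is a Sisyphusian $g$ with $\|g-h_k\|_{V_k}<\rho_k$.

Choose a ball in the interior of $X$, disjoint from $\overline{V_k}$, with center $b$. Alter $g$ continuously inside this ball so that it has constant value $b$ on a smaller closed ball around $b$. The altered $g$ is secure, because all nearby maps send the smaller ball into itself and so have fixed points. Thus $g\in G$.

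Now $(\varepsilon,g,c_g)$ fits the $k$th node. Covering continues the branch from that node through nodes that this steady state fits. Soundness and compactness then give a point of $\overline{V_k}$ that is correct for $g$. But $g$ was not altered there, so there is no such point. ∎

It follows that knowing that some conjecture is correct does not suffice for reliable discovery. On $[0,1]$, the response $f(a)=a+(a-\frac12)^2$ has a correct point but is not secure. So the set of all responses with a correct point is unsolvable.

### III.C. When Inquiry Cannot Come to Rest

KJG found a sense in which "anything goes" is right: some problems can be solved only by methods that never stabilize. Their examples were built for the purpose. The phenomenon also arises in the plain problem of making a self-fulfilling forecast, even with exact readings and no memory.

Let $X\subseteq\mathbb R^N$ be compact and convex, with nonempty interior. The *immediate world* of a continuous $f:X\to X$ has a fixed, uninformative data stream, readings $u(x,n)=f(x_n)$, and error $\|x_n-f(x_n)\|$. By Section III.A, one method succeeds in all these worlds. Stable success requires convergence to a fixed point of $f$. When $N=1$, bisection achieves this.

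A *modulus* is a continuous, nondecreasing, concave function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and nowhere else. For a nonempty set $M$ of moduli, let $G_M$ consist of the maps $f:X\to X$ such that, for some $\varphi\in M$ and some constant $C$,

$$\|f(a)-f(b)\|\le C\varphi(\|a-b\|)\quad\text{for all }a,b\in X.$$

Thus $M$ expresses knowledge about the regularity of the world.

**Theorem III.C.1:** *Let $N\ge2$. Some method, not necessarily continuous or effective, succeeds stably in the immediate world of every $f\in G_M$ if and only if $G_M$ is a countable union of equicontinuous sets. In particular, no method succeeds stably in all immediate worlds.*

*Proof.* ($\Leftarrow$) Let $G_M=\bigcup_iG_i$, where the members of $G_i$ share a modulus of continuity $\varphi_i$. Fix a finite $2^{-k}$-net in $X$ for each $k$. Consider the finitely branching tree of sequences $(z_0,\dots,z_n)$, with $z_k$ in the $k$th net, that satisfy

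$$\|z_{k+1}-z_k\|\le2^{1-k},\qquad\|f(z_k)-z_k\|\le2^{-k}+\varphi_i(2^{-k}).$$

Search this tree depth first, testing each candidate by conjecturing its last point. If the tree is exhausted, go on to $i+1$.

If $f\in G_i$, the net points nearest to a fixed point form an infinite branch. So the search reaches a first infinite tree. There it eventually stays beyond each node of the leftmost infinite branch. The conjectures converge to the limit of that branch, which is a fixed point.

($\Rightarrow$) Suppose that $\delta$ succeeds stably over $G_M$. A demon will move the fixed point back and forth, passing between the conjectures already made. (Hiding a fixed point at the end of an unexplored channel is familiar from [Hirsch et al. 89].)

Rescaling $X$ does not affect the condition defining $G_M$, by concavity. So assume that $X$ contains a closed planar disk $D$ of radius $5$ about the origin. Let $\pi$ be the nearest-point projection onto $D$. We use responses $(\mathrm{id}+v)\circ\pi$, where $v:D\to\mathbb R^2$, and we write $z_n=\pi(x_n)$.

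Let $\Delta_k$ be the open disk of radius $1/2$ about $(-1,0)$ for even $k$, and about $(1,0)$ for odd $k$. Let $U_\emptyset$ be the open disk of radius $2$ about the origin. Put $a_\emptyset=(-1,0)$, $v_\emptyset(z)=a_\emptyset-z$ and $n_\emptyset=-1$.

For each strictly increasing sequence $s=(j_1,\dots,j_k)$ of positive integers, with $j_0=0$, we define $v_s$, $U_s$, $a_s$ and $n_s$ so that:

- $U_s\subseteq U_\emptyset$ is open and connected, and meets both $\Delta_0$ and $\Delta_1$.
- $v_s$ is Lipschitz and equals $v_\emptyset$ off $U_\emptyset$. Its norm is at most $3$ on $U_\emptyset$, and at most $3\cdot2^{-j_k}$ on $U_s$.
- The only zero of $v_s$ is $a_s$, which lies in $U_s\cap\Delta_k$.
- In the world given by $v_s$, none of $z_0,\dots,z_{n_s}$ equals $a_s$.

The second condition ensures that $\mathrm{id}+v_s$ maps $D$ into $D$. The response is Lipschitz, so it belongs to $G_M$. Hence $z_n\to a_s$ in its world.

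Let $n'$ be the first time after $n_s$ with $z_{n'}\in\Delta_k$, and let $Q=\{z_m:m<n'\}$. Then $a_s\notin Q$. Removing finitely many points from a connected open subset of the plane leaves it connected. So $U=U_s\setminus Q$ is connected. Choose $b\in U\cap\Delta_{k+1}$.

By the homogeneity of connected manifolds, there is a diffeomorphism $\psi$ of the plane that sends $b$ to $a_s$ and is the identity off a compact subset of $U$ (see [Milnor 65], §4). Choose a connected open $U'$ containing $a_s$ and $b$, with compact closure in $U$. Choose a Lipschitz $\lambda:D\to[0,1]$ that is $1$ on $U'$ and $0$ off $U$. For each $j>j_k$ put

$$v_{sj}=\big(1-(1-2^{-j})\lambda\big)\,(v_s\circ\psi),\qquad U_{sj}=U',\qquad a_{sj}=b,\qquad n_{sj}=n'.$$

The first three conditions are immediate. The readings at points of $Q$ are unchanged, so the play is unchanged through time $n'$. Since $b\notin Q$ and $z_{n'}\in\Delta_k$, the fourth condition holds as well.

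The difference $v_{sj}-v_s$ has norm at most $6\cdot2^{-j_k}$, and it has a Lipschitz constant $\Lambda_s\ge1$ that does not depend on $j$. So along an infinite increasing sequence $(j_1,j_2,\dots)$, with initial segments $s_k$, the fields $v_{s_k}$ converge uniformly to a field $v$. Each stage preserves the readings preserved at earlier stages. In the world given by $v$, therefore, $z_n$ visits both disks infinitely often. So the response $(\mathrm{id}+v)\circ\pi$ is not in $G_M$.

Now let $\varphi\in M$. Suppose we could choose the sequence so that, for every $k\ge1$,

$$\varphi\big(2^{-j_k}/\Lambda_{s_k}\big)\ge2^{k}\,2^{-j_k}.\tag{iv}$$

By concavity and monotonicity, $\min\{2^{-j_k},\Lambda_{s_k}t\}\le2^{-k}\varphi(t)$ for all $t\geq0$. Then $v_{s_{k+1}}-v_{s_k}$ varies by at most $12\cdot2^{-k}\varphi(t)$ between points at distance $t$. Summing over $k$, and recalling that $v_{s_1}$ is Lipschitz, we would find that the limiting response is in $G_M$ after all.

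So the attempt to satisfy (iv) must get stuck. That is, for each $\varphi\in M$ there is a finite sequence $s$ such that, for all large $j$,

$$\varphi\big(2^{-j}/\Lambda_{sj}\big)<2^{|s|+1}\,2^{-j},$$

where "large" means greater than every entry of $s$. Group the members of $G_M$ according to such an $s$ and an integer bound for $C$. There are countably many groups, and each is equicontinuous.

For the last assertion, let $M$ contain all moduli, so that $G_M=C(X,X)$. Equicontinuous sets are nowhere dense in this complete space. By Baire's theorem, countably many of them cannot cover it. ∎

Thus a forecaster with three possible outcomes, who knows only that their chances respond continuously to his forecast, can guarantee that his error vanishes. He cannot also guarantee that his forecasts converge. Knowing that the response is Lipschitz, with no bound on the constant, is enough to guarantee both.

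### III.D. The Scope of the Deduction

We have not characterized discovery over arbitrary sets of KJG's worlds-in-themselves. Our worlds must eventually forget a slow change of mind, so irreversible damage to the theory-laden evidence is excluded. Our background knowledge concerns steady states and says nothing about transients. Nor do we offer bounds on the speed of convergence.

Within these limits, the program of convergent relativism can be carried out in full. Truth and evidence may both depend on conjectures that the scientist has not yet made. There is nevertheless an exact condition for reliable discovery, and there is a single architecture that succeeds whenever the condition is met.
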